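# Domination among the iterates of the minimum mean-squared error estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

The iterated minimum mean-squared error (IMMSE) estimator of Eldar and Chernoi starts from least squares (LS) and repeatedly substitutes the current estimate into the optimal linear estimator. We ask whether these iterations improve the estimate. The setting is a linear Gaussian model with known covariance, $m$ parameters and effective dimension $d$. We show that the $k$th iterate, $k\ge1$, can be dominated by a later iterate, or by the limit, only if $d\ge 2k+3$. Write $s=m/2-k$. For $s>0$, this condition is also sufficient when $(s/16)^s\ge2^k$, whereas for large $k$ domination is impossible when $s^s\le 2^k$. For $d\ge3$, the number of consecutive improving iterations is therefore exactly $\lfloor (d-1)/2\rfloor$ if $m\ge1.7d+27$. For an orthonormal design in white noise it is $m/2-(\frac12\log2+o(1))\,m/\log m$. We also show that, at a fixed parameter, the mean-squared error of the $k$th iterate differs from that of the limit by $(A+o(1))/k^2$, and we find the constant $A$ and where it changes sign.

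*Keywords:* Dominating estimators; Iterated MMSE estimator; Pre-test estimators; Effective dimension; Quadratic iteration

## 1. Introduction

Consider estimating a deterministic vector $\boldsymbol\beta\in\mathbb R^m$ from $\mathbf y=\mathbf X\boldsymbol\beta+\mathbf e$, where $\mathbf e$ is Gaussian with known covariance. Since the work of Stein (1956) and James and Stein (1961), alternatives to the least-squares (LS) estimator have been judged by domination. One estimator *dominates* another if its mean-squared error (MSE) is never larger and is sometimes smaller. It *strictly dominates* if its MSE is smaller for every $\boldsymbol\beta$. For a general design, results of this kind depend on the effective dimension $d$, the ratio of the trace of the LS covariance to its largest eigenvalue (Bock, 1975; Ben-Haim and Eldar, 2007).

One way to construct an alternative is to write down the linear minimum MSE (MMSE) estimator, which depends on $\boldsymbol\beta$, and to replace $\boldsymbol\beta$ by an estimate. Farebrother (1975) proposed a single such substitution, and Dwivedi and Srivastava (1978) studied it by asymptotic approximations. Vinod (1976) iterated the substitution. The same scalar recursion appears in generalized ridge regression (Hemmerle, 1975) and in low-rank matrix estimation (Josse and Wager, 2016). Eldar and Chernoi (2008) started the iteration at LS, identified its limit as a pre-test type rule, and proved that this iterated MMSE (IMMSE) estimator strictly dominates LS when $d\ge4$.

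The motivation for iterating is that a better estimate, substituted into the MMSE formula, should return a better one still. To our knowledge this has not been examined: the intermediate iterates have not been compared, in the sense of domination, with each other or with the limit. We ask for how long the iteration keeps improving the estimate.

The answer is that each improving step uses up two effective dimensions. For $k\ge1$, the $k$th iterate cannot be dominated by any later one, or by the limit, unless $d\ge2k+3$. If $m\ge3.4k+32$, this condition is also sufficient, and it is then so for all later iterates at once. This might suggest that about $m/2$ steps are useful when $d=m$, and to first order that is true. There is, however, a second obstruction, which comes from data near the threshold of the pre-test. It removes $(\frac12\log 2+o(1))m/\log m$ of the steps. We also determine the risk of the late iterates at a fixed $\boldsymbol\beta$. Iterating to the limit is eventually better than stopping when $\|\boldsymbol\beta\|^2$ is at most a quarter of the MSE of LS, and eventually worse when it is slightly larger.

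Improvements that add higher powers of the reciprocal norm, and chains of successively dominating estimators, have been built by design (Li and Kuo, 1982; Guo and Pal, 1992). Here the sequence is prescribed by the iteration. Our necessary condition is a tail comparison in the spirit of Berger (1976), and we use the Poisson mixture approach of Eldar and Chernoi (2008). The remaining arguments rest on the observation that the iteration is the quadratic map $z\mapsto z^2+c$, with the test threshold at its parabolic parameter $c=1/4$. The polynomials that arise count binary trees by height (Flajolet and Odlyzko, 1982). The time needed to pass the parabolic point is the known source of the number $\pi$ in the Mandelbrot set (Klebanoff, 2001). We prove the facts about this map that we need.

Section 2 describes the iterates and their risks. Section 3 contains the domination theorems, and Section 4 treats the late iterates. In Section 5 we examine the first steps with no restriction on $m$. The longer proofs are in the appendices.

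Vectors and matrices are set in boldface, $(\cdot)'$ is the transpose, and $\log$ is the natural logarithm. We write $f_n$ for the chi-square density with $n$ degrees of freedom. The non-central density is $f_{n,\lambda}=\sum_{j\ge0}P_jf_{n+2j}$, where $P_j=e^{-\lambda/2}(\lambda/2)^j/j!$, so that its mean is $n+\lambda$.

## 2. The MMSE iterates and their risks

Let $\mathbf X$ have full column rank $m$, and let $\mathbf e$ have mean zero and positive definite covariance $\mathbf C$. Put $\mathbf Q=(\mathbf X'\mathbf C^{-1}\mathbf X)^{-1}$, with largest eigenvalue $\sigma_{\max}$, and

$$
\hat{\boldsymbol\beta}_{\rm LS}=\mathbf Q\mathbf X'\mathbf C^{-1}\mathbf y,\qquad a=\hat{\boldsymbol\beta}_{\rm LS}'\mathbf Q^{-1}\hat{\boldsymbol\beta}_{\rm LS},\qquad d=\frac{\operatorname{tr}(\mathbf Q)}{\sigma_{\max}}\le m .
$$

The linear MMSE estimator is $\mathbf G(\boldsymbol\beta)\mathbf y$, where $\mathbf G(\boldsymbol\beta)=\boldsymbol\beta\boldsymbol\beta'\mathbf X'\mathbf C^{-1}/(1+\boldsymbol\beta'\mathbf Q^{-1}\boldsymbol\beta)$. The iterates $\hat{\boldsymbol\beta}_0=\hat{\boldsymbol\beta}_{\rm LS}$, $\hat{\boldsymbol\beta}_{k+1}=\mathbf G(\hat{\boldsymbol\beta}_k)\mathbf y$ have the form $\hat{\boldsymbol\beta}_k=\alpha_k(a)\hat{\boldsymbol\beta}_{\rm LS}$, with

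$$
\alpha_0=1,\qquad \alpha_{k+1}=F(\alpha_k),\qquad F(x)=\frac{ax^2}{1+ax^2}. \tag{1}
$$

Since $F$ increases in both $x$ and $a$, the factor $\alpha_k(a)$ is nondecreasing in $a$ and strictly decreasing in $k$. Its limit is the largest fixed point of $F$:

$$
\alpha_\infty(a)=\begin{cases}0,&a<4,\\ \zeta(a)=\tfrac12\big(1+\sqrt{1-4/a}\,\big),&a\ge4.\end{cases}
$$

Apart from the null event $a=4$, $\hat{\boldsymbol\beta}_\infty=\alpha_\infty(a)\hat{\boldsymbol\beta}_{\rm LS}$ is the IMMSE estimator.

It is easier to work with reciprocals. With $c=1/a$ and $w_k=1/\alpha_k$, (1) becomes $w_{k+1}=1+cw_k^2$, and $z_k=cw_k$ satisfies $z_{k+1}=z_k^2+c$. Subtracting consecutive equations gives

$$
D_k:=w_{k+1}-w_k=c^{k+1}\prod_{i=1}^k(w_{i-1}+w_i). \tag{2}
$$

For $a\ge4$ let $w=1/\zeta$ and $\delta=1-\zeta$. Then

$$
w=1+cw^2\le2,\qquad \delta=cw,\qquad a\zeta=a-w .
$$

The function $w=(1-\sqrt{1-4c})/(2c)$ is a power series in $c$ with positive coefficients.

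To compare two iterates, fix $k<l\le\infty$ and define

$$
\eta=\alpha_k-\alpha_l>0,\qquad \bar\alpha=\tfrac12(\alpha_k+\alpha_l),\qquad \rho=2^{-k}a^{k+1}\eta .
$$

The following bounds do not depend on $l$.

**Lemma 1.** *For $a\le4$ we have $\rho\le2^{k+2}$. For $a>4$ we have $w^{-2}\le\rho\le w^{k+1}$. For $a\ge8$ we have $w^2\le 11/8$ and*

$$
-a\,\frac{d\rho}{da}\le\frac{5(2k+5)}{6a}\,\rho .
$$

**Proof.** The first bound holds because $\eta\le1$. Let $a>4$. By (2),

$$
\eta\ge \frac{D_k}{w_kw_{k+1}}\ge 2^kc^{k+1}w^{-2}.
$$

The function $x/(1+ax^2)$ decreases for $x\ge\zeta$, and $1+a\zeta^2=a\zeta$. Hence, for $x\ge\zeta$,

$$
F(x)-\zeta=(x-\zeta)\frac{x+\zeta}{\zeta(1+ax^2)}\le2\delta\,(x-\zeta).
$$

It follows that

$$
\eta\le\alpha_k-\zeta\le(2\delta)^k\delta , \tag{3}
$$

which is the bound $\rho\le w^{k+1}$.

For the derivative, let $\theta=c\,d/dc=-a\,d/da$ and $p_i=\theta\log w_i$. Then

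$$
p_0=0,\qquad p_{i+1}=(1-\alpha_{i+1})(1+2p_i). \tag{4}
$$

By induction, $0\le p_i\le\tau:=\delta/(1-2\delta)$. So (2) gives $\theta\log D_i\le i+1+i\tau$.

Now $w_l-w_k=\sum_{k\le i<l}D_i$, and this series can be differentiated termwise for $c<1/4$. Since $D_{i+1}\le2\delta D_i$, the mean $\mu$ of $i-k$ under the weights $D_i$ satisfies $\mu\le2\delta(\mu+1)$, that is, $\mu\le2\tau$. Also $\eta=(w_l-w_k)/(w_kw_l)$, and the denominator increases with $c$. Therefore

$$
\theta\log\rho\le k\tau+2\tau(1+\tau).
$$

The functions $w$, $\tau$ and $a\tau=w/(1-2\delta)$ all decrease in $a$. At $a=8$ we have $w^2<11/8$, $\tau<1/4$ and $a\tau<5/3$. This proves the remaining claims. □

Let $R_k(\boldsymbol\beta)=E\{\|\hat{\boldsymbol\beta}_k-\boldsymbol\beta\|^2\}$ and $\lambda=\boldsymbol\beta'\mathbf Q^{-1}\boldsymbol\beta$. For bounded $g$, the identities of Judge and Bock (1978, pp. 321–322) give

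$$
E\{g(a)\hat{\boldsymbol\beta}_{\rm LS}\}=\boldsymbol\beta\int gf_{m+2,\lambda},\qquad
E\{g(a)\|\hat{\boldsymbol\beta}_{\rm LS}\|^2\}=\operatorname{tr}(\mathbf Q)\int gf_{m+2,\lambda}+\|\boldsymbol\beta\|^2\int gf_{m+4,\lambda}.
$$

Consequently,

$$
R_k-R_l=2\int_0^\infty\eta\,\Big[\bar\alpha\big(\operatorname{tr}(\mathbf Q)f_{m+2,\lambda}+\|\boldsymbol\beta\|^2f_{m+4,\lambda}\big)-\|\boldsymbol\beta\|^2f_{m+2,\lambda}\Big]da . \tag{5}
$$

In particular $R_k(\mathbf 0)>R_l(\mathbf 0)$, so an iterate never dominates a later one.

For the other direction, write $\langle g\rangle_n=\int g\eta f_n/\int\eta f_n$. With $n=m+2j$, define

$$
T_j=2\Big(\int\eta f_n\Big)\Big[\frac{d+2j}{n}\langle a\bar\alpha\rangle_n-2j\Big],\qquad S(\lambda)=\sum_{j\ge0}P_jT_j . \tag{6}
$$

**Lemma 2.** *If $\mathbf Q\boldsymbol\beta=\sigma_{\max}\boldsymbol\beta$, then $R_k-R_l=\sigma_{\max}S(\lambda)$. If $S(\lambda)>0$, then $R_k>R_l$ for every $\boldsymbol\beta$ with $\boldsymbol\beta'\mathbf Q^{-1}\boldsymbol\beta=\lambda$.*

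**Proof.** In the first case $\|\boldsymbol\beta\|^2=\sigma_{\max}\lambda$. Expand (5) in Poisson mixtures and use $\lambda P_{j-1}=2jP_j$ and $f_{n+2}=af_n/n$. This gives $\sigma_{\max}S(\lambda)$.

In general $0\le\|\boldsymbol\beta\|^2\le\sigma_{\max}\lambda$. For fixed $\lambda$, the right side of (5) is affine in $\|\boldsymbol\beta\|^2$ and is positive when this quantity is set to zero. The second claim follows. □

## 3. Domination of one iterate by another

We begin with large signals, which impose a condition on the effective dimension.

**Proposition 1.** *Fix the model and $1\le k<l\le\infty$. As $\lambda\to\infty$,*

$$
S(\lambda)=2^{k+1}\lambda^{-k-1}\big(d-2k-3+o(1)\big).
$$

**Proof.** Near $c=0$, both $\eta$ and $\bar\alpha$ are analytic in $c$. By (2), $\eta$ has leading term $2^kc^{k+1}$. Since $k\ge1$, $\bar\alpha=1-c+O(c^2)$. Both functions are bounded, so for some constant $b$, uniformly in $a>0$,

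$$
2^{-k}\eta=a^{-k-1}+ba^{-k-2}+O(a^{-k-3}),\qquad
2^{-k}a\bar\alpha\eta=a^{-k}+(b-1)a^{-k-1}+O(a^{-k-2}).
$$

For large $n$, the moments $M_p=\int a^{-p}f_n$ satisfy $M_p=(n-2p-2)M_{p+1}$ and $M_p\sim n^{-p}$. Hence

$$
\langle a\bar\alpha\rangle_n=\frac{n-2k-3+b+O(1/n)}{1+b/n+O(1/n^2)}=n-2k-3+O(1/n).
$$

Substituting in (6) gives $T_j=2^{k+1}n^{-k-1}(d-2k-3+O(1/n))$. Under the weights $P_j$, the ratio $2j/\lambda$ tends to 1 in probability, and the event $|2j-\lambda|>\lambda/2$ has exponentially small probability. Summing over $j$ proves the claim. □

The next proposition shows that no other signal imposes a stronger condition, provided that $m$ is somewhat larger than $2k$. From here on,

$$
s=m/2-k .
$$

**Proposition 2.** *Let $1\le k<l\le\infty$ and $d\ge2k+3$. If $s>0$ and $(s/16)^s\ge2^k$, then $T_j>0$ for every $j\ge0$.*

**Proof.** See Appendix A.

**Theorem 1.** *Let $1\le k<l\le\infty$.*

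(a) *If $\hat{\boldsymbol\beta}_l$ dominates $\hat{\boldsymbol\beta}_k$, then $d\ge2k+3$.*

(b) *Suppose that $s>0$ and $(s/16)^s\ge2^k$, as is the case whenever $m\ge3.4k+32$. Then $\hat{\boldsymbol\beta}_l$ dominates $\hat{\boldsymbol\beta}_k$ if and only if $d\ge2k+3$, and the domination is then strict.*

**Proof.** Combine Lemma 2 with Propositions 1 and 2. If $m\ge3.4k+32$, then $s\log(s/16)\ge s-16\ge0.7k\ge k\log2$. □

The condition on $s$ in Theorem 1 has the correct form: for large $k$, the conclusion fails if the constant 16 is replaced by 1.

**Theorem 2.** *There is an absolute constant $k_0$ with the following property. Let $k_0\le k<l\le\infty$, $s\ge3/2$ and $s^s\le2^k$. Then, for every design,*

$$
R_l(\boldsymbol\beta)>R_k(\boldsymbol\beta)\quad\text{when}\quad \mathbf Q\boldsymbol\beta=\sigma_{\max}\boldsymbol\beta,\quad \boldsymbol\beta'\mathbf Q^{-1}\boldsymbol\beta=3m/4 .
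$$

**Proof.** See Appendix B.

If $s<3/2$, then $d\le m<2k+3$, and domination is already excluded by Theorem 1(a).

The failure in Theorem 2 is of a different kind from that in Proposition 1. If $d>2k+3$, the later iterate is better both at the origin and for all sufficiently large signals, yet it is worse in between. The proof shows why. Large values of $a$ contribute a gain of order at most about $4^s\Gamma(s)$. Values of $a$ near 4 are much less likely, but the iteration converges slowly there, and on the same scale they contribute a loss of about $2^{k+s}$.

We can now count the useful iterations. For $d\ge3$, the first iterate dominates LS (Bock, 1975; see also Section 5). Let $N$ be the smallest $k\ge1$ for which $\hat{\boldsymbol\beta}_{k+1}$ does not dominate $\hat{\boldsymbol\beta}_k$. Thus each of $\hat{\boldsymbol\beta}_1,\dots,\hat{\boldsymbol\beta}_N$ dominates its predecessor.

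**Corollary 1.** *Let $d\ge3$.*

(a) *If $m\ge1.7d+27$, then $N=\lfloor(d-1)/2\rfloor$. For $1\le k<N$, the estimator $\hat{\boldsymbol\beta}_k$ is strictly dominated by every later iterate and by the IMMSE estimator. None of $\hat{\boldsymbol\beta}_N,\hat{\boldsymbol\beta}_{N+1},\dots,\hat{\boldsymbol\beta}_\infty$ dominates another.*

(b) *As $m\to\infty$, uniformly over designs,*

$$
N=\min\left\{\Big\lfloor\frac{d-1}2\Big\rfloor,\ \frac m2-\Big(\frac{\log2}{2}+o(1)\Big)\frac m{\log m}\right\}.
$$

**Proof.** The inequality $d\ge2k+3$ is equivalent to $k<\lfloor(d-1)/2\rfloor$. Under the hypothesis of (a), every such $k$ satisfies $m\ge3.4k+32$. Part (a) now follows from Theorem 1 and the remark after (5).

For (b), let $k_-$ be the largest $k<m/2$ with $(s/16)^s\ge2^k$, and let $k_+$ be the smallest $k<m/2$ with $s^s\le2^k$. The first condition holds for all $k\le k_-$. At both $k_-$ and $k_+$ we have $s\log s\sim(m/2)\log2$, so that

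$$
k_\pm=\frac m2-(1+o(1))\frac{m\log2}{2\log m}.
$$

For large $m$, Theorems 1 and 2 give

$$
\min\{\lfloor(d-1)/2\rfloor,\,k_-+1\}\le N\le\min\{\lfloor(d-1)/2\rfloor,\,k_+\}. \qquad\square
$$

Taking $k=1$ in Theorem 1 also shows that every iterate $\hat{\boldsymbol\beta}_l$, $l\ge1$, dominates LS when $d\ge5$ and $m\ge36$.

## 4. The late iterates

In any fixed model, all sufficiently late iterates are incomparable with the limit. We now determine the parameters at which each is better. For $a\ne4$, the factors $\alpha_k(a)$ converge at least geometrically. The risks converge more slowly, because an observation just below the threshold is held near $\frac12\hat{\boldsymbol\beta}_{\rm LS}$ for a long time before it is sent towards zero.

**Lemma 3.** *For $t>0$, define $a_k(t)$ by $1/a_k(t)=1/4+t/k^2$. If $t<\pi^2$, then $\alpha_k(a_k(t))\to1/2$. If $t>\pi^2$, then $\alpha_k(a_k(t))\to0$ exponentially fast in $k$.*

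**Proof.** See Appendix C.

**Theorem 3.** *For every fixed model and every $\boldsymbol\beta$,*

$$
\lim_{k\to\infty}k^2\big(R_k(\boldsymbol\beta)-R_\infty(\boldsymbol\beta)\big)
=4\pi^2\Big[\big(\operatorname{tr}(\mathbf Q)-4\|\boldsymbol\beta\|^2\big)f_{m+2,\lambda}(4)+\|\boldsymbol\beta\|^2f_{m+4,\lambda}(4)\Big]. \tag{7}
$$

*The limit is positive if $\|\boldsymbol\beta\|^2\le\frac14\operatorname{tr}(\mathbf Q)$, and negative if $\|\boldsymbol\beta\|^2>\frac14\cdot\frac{m+2}{m+1}\operatorname{tr}(\mathbf Q)$.*

**Proof.** We use (5) with $l=\infty$. The two densities there are bounded and continuous.

First consider $a>4$. By (3), the range $a>5$ contributes an exponentially small amount. On $(4,5]$ substitute $a=4+t/k^2$. Since $2\delta=1-\sqrt{1-4/a}$, (3) gives $\eta\le e^{-\sqrt{t/5}}$. For fixed $t$ and any $a_0>4$, monotonicity gives

$$
\limsup_k\eta(4+t/k^2)\le\zeta(a_0)-\tfrac12 ,
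$$

and so $\eta(4+t/k^2)\to0$. By dominated convergence, the range $a>4$ contributes $o(k^{-2})$.

For $a<4$ we have $\eta=\alpha_k$ and $\bar\alpha=\alpha_k/2$. Choose $t_1<\pi^2<t_2$, and note that $4-a_k(t)\sim16t/k^2$. Lemma 3, the monotonicity of $\alpha_k$ in $a$, and the limit $\alpha_k(4)\to1/2$ give the following:

- On $[a_k(t_1),4)$, $\eta\to1/2$ and $\bar\alpha\to1/4$ uniformly.
- The interval $[a_k(t_2),a_k(t_1)]$ contributes $O((t_2-t_1)/k^2)$.
- The interval $(0,a_k(t_2)]$ contributes an exponentially small amount.

Letting $k\to\infty$ and then $t_1,t_2\to\pi^2$ proves (7).

Finally, $f_{n+2}(4)=4f_n(4)/n$ implies $0<f_{m+4,\lambda}(4)\le4f_{m+2,\lambda}(4)/(m+2)$. This gives the two statements about the sign. □

## 5. Examples

We now look at the first few steps, for which the restriction on $m$ can be examined directly. Take $l=k+1$ and put $r_i=a(1-\alpha_i)$. Then $r_i$ increases with $i$, and for $i\ge1$ we have $r_i=w_{i-1}^2/w_i\le w_{i-1}$. Integration by parts gives $\int\eta(a-n)f_n=-2\int(\theta\eta)f_n$, and therefore

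$$
\langle a\bar\alpha\rangle_n=n-\langle H\rangle_n,\qquad H=2\theta\log D_k-2p_k-2p_{k+1}+\tfrac12(r_k+r_{k+1}). \tag{8}
$$

If $H<d$ for all $c>0$, the bracket in (6) exceeds $d(m-d)/n\ge0$, and the step is a strict improvement. This is the pointwise criterion that comes from the risk estimate of Stein (1981). In evaluating $H$ we use (4) in the form $p_{i+1}=cr_{i+1}(1+2p_i)$, together with $p_1=c/(1+c)$ and $r_1=1/(1+c)$.

**The first step.** For $k=0$, $H=5/(2(1+c))$. This recovers the known fact that $\hat{\boldsymbol\beta}_1$ dominates LS when $d\ge5/2$.

**The second step.** For $k=1$,

$$
H=4+\Big(\frac{2c}{2+c}-\frac{2c}{1+c}\Big)+\frac{r_1}2+\frac{r_2}2\big(1-4c(1+2p_1)\big).
$$

Since $r_1<1$ and $r_2\le1+c$, we have $H<5$. Together with Theorem 1(a), this shows that, for every $m$, $\hat{\boldsymbol\beta}_2$ dominates $\hat{\boldsymbol\beta}_1$ if and only if $d\ge5$.

**The third step.** For $k=2$, the inequalities $p_1\le p_2$ and $r_2\le r_3$ give

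$$
H\le6+\frac{2c}{2+c}+r_3\,\frac{1-c-6c^2}{1+c}.
$$

If $c\le1/3$, then $r_3\le w_2\le(1+c)(1+2c^2)$. The last term is then at most $1-c$, while $2c/(2+c)<c$. If $c>1/3$, the last term is negative, and for $c\ge1$ the bound $r_3\ge r_1$ shows that it is at most $-1$. In every case $H<7$. Hence, for every $m$, $\hat{\boldsymbol\beta}_3$ dominates $\hat{\boldsymbol\beta}_2$ if and only if $d\ge7$.

**Later steps.** The pattern breaks at the next step. For $k\ge2$, (2) and (8) give

$$
H=2k+3+(2k-4)c+O(c^2).
$$

This holds uniformly in $c>0$, because $H$ is bounded. Let $k\ge3$ and $d=m=2k+3$. The moment calculation in Proposition 1 gives $\langle c\rangle_n\sim1/n$ and $\langle c^2\rangle_n=O(n^{-2})$, so

$$
T_j\sim-2^{k+1}(2k-4)n^{-k-2}.
$$

Thus $S(\lambda)<0$ for large $\lambda$, and $\hat{\boldsymbol\beta}_{k+1}$ does not dominate $\hat{\boldsymbol\beta}_k$.

In summary, $N=\lfloor(d-1)/2\rfloor$ for every design with $3\le d<9$, but $N=3$ when $\mathbf Q=\mathbf I_9$.

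## 6. Conclusion

Repeated substitution into the linear MMSE estimator improves the estimate uniformly, but only for finitely many steps. When $m$ is large enough relative to $d$, exactly $\lfloor(d-1)/2\rfloor$ steps do so. When $d=m$, slow convergence near the threshold ends the improvement about $(\log2)m/(2\log m)$ steps earlier. These results concern the exact ordering of the risks. As Proposition 1 indicates, the differences between high iterates can be very small.

Eldar and Chernoi (2008) suggested changing the threshold. Replacing $a$ by $a/r$ in (1) moves it to $4r$, and the computation in Proposition 1 then gives the necessary condition $d\ge2k+2+r$. A higher threshold therefore lowers the bound on the number of improving steps. At the James–Stein value $r=d-2$, no step after the first is a uniform improvement.

We have not determined the best constant, between 1 and 16, in the condition on $s$, and we have not computed the constant $k_0$ of Theorem 2. The case of an estimated noise variance also remains open.

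## Appendix A. Proof of Proposition 2

Since $T_j$ increases with $d$, we may set $d=2k+3$ in (6). The hypothesis forces $s>16$. Fix $j$ and put $t=s+j$, so that $n=2(t+k)$ and

$$
k/t\le\log_2(s/16)\le\log_2(t/16). \tag{9}
$$

Define

$$
\gamma=\frac{d(m-d)}n=\frac{(2k+3)(2s-3)}{2(t+k)}\ge\frac{29}t .
$$

The sign of $T_j$ is that of $\langle a\bar\alpha\rangle_n-2jn/(d+2j)$, and

$$
\frac{2jn}{d+2j}=n-d-\frac{d(m-d)}{d+2j}\le2t-3-\gamma .
$$

Moreover, $\eta f_n$ is proportional to $\rho f_{2t-2}$. It is therefore enough to prove that

$$
\int_0^\infty\rho\,(a\bar\alpha-2t+3+\gamma)\,f_{2t-2}\,da>0. \tag{10}
$$

We split the integral at $t/2$, which exceeds 8.

*The range $a>t/2$.* By Lemma 1, $a\bar\alpha\ge a\zeta=a-1-w^2/a\ge a-1-11/(8a)$. Integrating by parts, and dropping a positive boundary term, gives

$$
\int_{t/2}^\infty\rho\,(a-2t+2)f_{2t-2}\ge2\int_{t/2}^\infty a\frac{d\rho}{da}f_{2t-2}\ge-\frac{5(2k+5)}3\int_{t/2}^\infty\frac\rho af_{2t-2}.
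$$

For $k\ge1$ we have $\frac53(2k+5)+\frac{11}8\le\frac83d$. So this range contributes at least

$$
\Big(\gamma-\frac{16d}{3t}\Big)\int_{t/2}^\infty\rho f_{2t-2}.
$$

The inequality $16d/(3t)\le\gamma/2$ is equivalent to $\frac{64}3(1+k/t)\le2s-3$. By (9), it follows from

$$
\tfrac{64}3\big(1+\log_2(s/16)\big)\le2s-3 .
$$

This holds at $s=16$, and the derivative of the left side is less than 2 for $s\ge16$.

Next, $\rho\ge8/11$ on this range by Lemma 1. Chebyshev's inequality gives

$$
\int_0^{t/2}f_{2t-2}\le\frac{4t-4}{(3t/2-2)^2}\le\frac18 .
$$

The contribution to (10) is therefore at least $\frac\gamma2\cdot\frac8{11}\cdot\frac78>9/t$.

*The range $a\le t/2$.* Here the bracket in (10) is at least $-2t$. Let $M$ be the supremum of $\rho(a)(a/2)^{t-2}$ on $(0,t/2]$. Stirling's lower bound, with $\sqrt{2\pi t}\ge10$, gives

$$
\int_0^{t/2}\rho f_{2t-2}\le\frac M{\Gamma(t-1)}\le\frac{t^2}{10}\Big(\frac et\Big)^tM .
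$$

Because $w$ has positive coefficients in $c$, the logarithm of $w^{k+1}a^{t-2}$ is convex in $\log a$. Its maximum on $[4,t/2]$ is thus attained at an endpoint. Lemma 1 now gives

$$
M\le\max\big\{2^{k+t},\ w(t/2)^{k+1}(t/4)^{t-2}\big\}.
$$

By (9), $2^{k+t}\le(t/8)^t$. Also $w(t/2)\le1+11/(4t)$, so that

$$
w(t/2)^{k+1}\le e^{11/64}(t/16)^{11/(4\log2)}\le1.2\,(t/16)^4 .
$$

Combining these bounds,

$$
t^2\int_0^{t/2}\rho f_{2t-2}\le\max\Big\{\frac{t^4}{10}\Big(\frac e8\Big)^t,\ 1.92\,t^2\Big(\frac t{16}\Big)^4\Big(\frac e4\Big)^t\Big\}.
$$

Both expressions decrease for $t\ge16$, and both are less than $1.1$ at $t=16$. This range therefore contributes at least $-2.2/t$. Since $9>2.2$, (10) holds. □

## Appendix B. Proof of Theorem 2

All estimates below are for $k$ large. They are uniform in $l$, in the design, and in $s$ subject to the hypotheses. Note that $s^s\le2^k$ implies

$$
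s\le(1+o(1))\,k\log2/\log k . \tag{11}
$$

Let $\lambda=3m/4$. By Lemma 2, we must show that $S(\lambda)<0$. Since $d\le m$, (6) gives

$$
S(\lambda)\le2\int_0^\infty\eta\,(a\bar\alpha-J)f_{m,\lambda}\,da, \tag{12}
$$

where $J(a)=\sum_j2jq_j$ and $q_j=P_jf_{m+2j}(a)/f_{m,\lambda}(a)$.

The weights satisfy $2(j+1)q_{j+1}=\lambda aq_j/(m+2j)$. Summing over $j$ gives $J\le\lambda a/m$ and, by Jensen's inequality, $J\ge\lambda a/(m+J)$. Hence

$$
J\ge\frac{3a/4}{1+3a/(4m)} .
$$

For $a\le9/2$ we have $\bar\alpha\le\alpha_k(9/2)$, which tends to $\zeta(9/2)=2/3$. Since $m\ge2k$, it follows that

$$
a\bar\alpha-J\le-a/20\qquad(0<a\le9/2). \tag{13}
$$

We also use the bounds

$$
e^{-\lambda/2}f_m(a)\le f_{m,\lambda}(a)\le e^{-\lambda/2}f_m(a)\,e^{3a/8},
$$

the second of which follows from $f_{m+2j}\le(a/m)^jf_m$. With $\kappa=e^{-\lambda/2}/(2\Gamma(m/2))$,

$$
e^{-\lambda/2}f_m(a)=\kappa\,(a/2)^{k+s-1}e^{-a/2}.
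$$

*The loss near the threshold.* Put $\varepsilon=c-1/4$ and $x_i=z_i-1/2$. Then $x_i>-1/2$ and

$$
x_0=\varepsilon-\tfrac14,\qquad x_{i+1}=x_i+x_i^2+\varepsilon . \tag{14}
$$

Suppose that $1/(8k^2)\le\varepsilon\le1/(4k^2)$. The map $x\mapsto x+x^2$ increases for $x\ge-1/2$, so induction gives $x_i\le2i\varepsilon$ for $i\le k+1$. Thus $z_k,z_{k+1}\le1$, and

$$
\eta\ge\alpha_k-\alpha_{k+1}=\frac{c\,(x_k^2+\varepsilon)}{z_kz_{k+1}}\ge\frac1{32k^2}.
$$

The corresponding values of $a$ form a subinterval of $(3,4)$ of length at least $k^{-2}$. On it, $(a/4)^{k+s}\ge(1+k^{-2})^{-2k}\ge1/2$. By (13), for an absolute constant $c_0>0$,

$$
\int_0^{9/2}\eta\,(a\bar\alpha-J)f_{m,\lambda}\le-c_0\,\kappa\,k^{-4}\,2^{k+s}. \tag{15}
$$

*The gain elsewhere.* By Lemma 1,

$$
\int_{9/2}^\infty\eta\,(a\bar\alpha-J)f_{m,\lambda}\le\kappa\int_{9/2}^\infty w^{k+1}(a/2)^{s-1}e^{-a/8}\,da. \tag{16}
$$

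On $[9/2,k^{1/4}]$ we have $w\le3/2$. By (11), this part of the last integral is at most

$$
(3/2)^{k+1}k^{s/4}\le(3/2)^{k+1}2^{k/4+o(k)}\le1.8^k .
$$

For $a\ge k^{1/4}$ we use $w\le1+4/a$. This part is at most $e^{5k^{3/4}}4^s\Gamma(s)$.

Stirling's formula gives $2^s\Gamma(s)\le3(2s/e)^s$ for $s\ge3/2$. If $s\ge k^{4/5}$, the right side is at most $3\cdot2^k(2/e)^{k^{4/5}}$. Otherwise it is at most $3\exp(k^{4/5}\log k)$. In both cases

$$
e^{5k^{3/4}}4^s\Gamma(s)=o(k^{-4}2^{k+s}).
$$

So the right side of (16) is $o(\kappa k^{-4}2^{k+s})$. Together with (12) and (15), this gives $S(\lambda)<0$. □

## Appendix C. Proof of Lemma 3

We use (14) with $\varepsilon=t/k^2$. Fix $0<h<1/8$, and take $k$ so large that $\varepsilon\le h^2$. The sequence $x_i$ increases, and each step taken from outside $[-h,h]$ has length at least $h^2$. It therefore enters $[-h,h]$ within $h^{-2}$ steps. By monotonicity of the map, the entry point is at most $-h+2h^2\le-h/2$.

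Let $\phi(x)=\varepsilon^{-1/2}\arctan(x/\sqrt\varepsilon)$. Suppose that $|x_i|\le h$, and put $r=(x_i^2+\varepsilon)^{1/2}\le2h$. By the mean value theorem, for some $y\in[x_i,x_i+r^2]$,

$$
\phi(x_{i+1})-\phi(x_i)=\frac{r^2}{y^2+\varepsilon}.
$$

Since $|(y^2+\varepsilon)^{1/2}-r|\le r^2\le2hr$, this increment lies between $(1+2h)^{-2}$ and $(1-2h)^{-2}$.

From the entry point to the first point beyond $h$, the function $\phi$ increases by $(\pi+o(1))/\sqrt\varepsilon$. The sequence therefore leaves $[-h,h]$ at step

$$
\frac{\pi k}{\sqrt t}\big(1+O(h)+o(1)\big).
$$

If $t<\pi^2$, then for every sufficiently small $h$ we have $|x_k|\le h$ for large $k$. Hence $x_k\to0$ and $\alpha_k=c/(x_k+1/2)\to1/2$.

If $t>\pi^2$, fix $h$ small enough that the exit occurs before step $(1-\omega)k$, for some $\omega>0$ and all large $k$. After at most $2h^{-2}$ further steps $z_i\ge2$, and from then on $z_i$ at least doubles at each step. Hence $\alpha_k=c/z_k$ is exponentially small. □
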